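\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{{\cal R}}
\newcommand{\U}{{\cal U}}
\newcommand{\vv}{{\mathfrak v}}
\newcommand{\avr}{{\sf AV@R}}
\newcommand{\bbr}{{\mathbb R}}
\newcommand{\bbe}{{\mathbb E}}

\title{\bf Risk-Averse Stochastic Optimal Control: a pathwise proof of the
statistical upper bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent
{\bf Abstract.}
Guigues, Shapiro and Cheng proved that the nested risk of a control policy is
at most the mean of an estimator computed along a single scenario. We give a
simpler proof. One supporting line per stage shows that, in every scenario, the
error of the estimator dominates a sum of terms with nonnegative means. This
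telescoping sum replaces the backward induction through nested risk mappings
and conditional expectations. It also gives an exact formula for the bias of
the estimator.

\medskip
\noindent
{\bf Key Words:} stochastic optimal control, nested risk measures, SDDP,
statistical upper bounds, martingale transforms.

\medskip
\noindent
{\bf AMS subject classifications:} 90C15, 90C39.

\section{Introduction}
\label{sec-intr}

The Stochastic Dual Dynamic Programming (SDDP) method \cite{PP} produces a
policy for a multistage stochastic problem, together with a lower bound on the
optimal value. To decide when to stop, one also needs an upper bound. In the
risk-neutral case it is enough to simulate the policy and average its total
cost. This fails for nested risk-averse problems, where the value of a policy
is no longer its expected cost.

Several remedies are available. Deterministic upper bounds were obtained from
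inner approximations in \cite{PMF} and from duality in \cite{CL}. Estimators
that modify the sampling distribution were studied in \cite{KM} and
\cite{GLCP}. For Stochastic Optimal Control (SOC) problems, Guigues, Shapiro
and Cheng \cite{GSC} proposed an estimator that requires only a backward
recursion along a scenario drawn from the reference distribution. Their main
result, \cite[Proposition 4.1]{GSC}, states that its mean is at least the
nested risk of the policy.

We know of no proof of this result other than the original one, to which the
survey \cite{LanS} also refers. It is a backward induction. The last stage is
treated separately. The induction step is a chain of six relations, which
inserts the induction hypothesis into a conditional risk mapping by
monotonicity, bounds that mapping by an expectation, and extracts the inner
conditional expectation by Jensen's inequality.

The goal of this paper is to prove the same statement with fewer tools. We
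compare the estimator with the nested risk {\em before} averaging. A supporting
line makes this comparison linear, the stages add up, and the expectation is
taken once, at the end. Of the risk mappings we use only that an infimum does
not exceed the value at a feasible point. The original proof is not long, so
the saving is modest in length. What it removes is the nesting: no inequality
has to be passed through a risk mapping, and no expectation has to be
interchanged with a nonlinear function.

The devices we use are known. A supporting line underlies the textbook proof of
Jensen's inequality, and our last step is the classical fact that nonnegative
predictable stakes in a favorable game have nonnegative expected gain (e.g.,
\cite[Chapters 6 and 10]{W}). The closest argument we know is in the regret
analysis of Xu, Gao and He \cite{XGH}, which builds on \cite{DWH}. They
linearize recursive optimized certainty equivalents by subgradients and unroll
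the resulting recursion in time. A related change of measure appears in
\cite{LiuS}. Those works linearize the risk functional itself. Here only a
function of one real variable is linearized, so no dual representation or
optimality condition is needed.

The paper is organized as follows. Sections \ref{sec-soc} and \ref{sec-risk}
describe the control model and the risk measures. Section \ref{sec-ra} contains
the statement and its proof. In Section \ref{sec-ex} the inequality behind the
proof is used to estimate the bias in a small example. Distributions with
infinite support are treated in the Appendix.

Our notation follows \cite{GSC}. We write $\xi_{[t]}:=(\xi_1,\ldots,\xi_t)$,
and $\bbe_{|\xi_{[t]}}$ for the conditional expectation given $\xi_{[t]}$, with
$\bbe_{|\xi_{[0]}}=\bbe$. We put $[a]_+:=\max\{a,0\}$. An empty product equals
$1$ and an empty sum equals $0$.

\section{Stochastic Optimal Control}
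\label{sec-soc}

Consider a system with a given initial state $x_1$, driven by random vectors
$\xi_1,\ldots,\xi_T$. A policy chooses controls $u_t$, and thereby states
$x_t$, according to
\begin{equation}\label{policy}
u_t=\pi_t(\xi_{[t-1]})\in\U_t,\qquad x_{t+1}=F_t(x_t,u_t,\xi_t),
\qquad t=1,\ldots,T.
\end{equation}
It incurs real valued costs $c_t(x_t,u_t,\xi_t)$, $t=1,\ldots,T$, and
$c_{T+1}(x_{T+1})$. As in \cite{GSC}, we assume the following.
\begin{itemize}
\item[(A)] The vectors $\xi_1,\ldots,\xi_T$ are independent, and their
distributions $P_1,\ldots,P_T$ are not affected by the controls.
\item[(B)] Every $P_t$ has finite support.
\end{itemize}
Thus all expectations below are finite sums. Assumption (B) is removed in the
Appendix. The convexity of the costs and control sets and the affine form of
$F_t$, which \cite{GSC} needs for the SDDP algorithm, play no role in the
bound.

\section{Preliminaries on risk measures}
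\label{sec-risk}

Let $\Theta$ be a nonempty parameter set and let
$\Psi:\bbr\times\Theta\to\bbr$. The conditional risk of a function
$Z=Z(\xi_{[t]})$ is
\begin{equation}\label{risk}
\R_{t|\xi_{[t-1]}}(Z):=\inf_{\theta\in\Theta}
\bbe_{|\xi_{[t-1]}}\big[\Psi(Z,\theta)\big],
\end{equation}
where the infimum is taken separately for each history $\xi_{[t-1]}$. We need
the following part of Assumption (E) of \cite{GSC}.
\begin{itemize}
\item[(C)] The infimum in \eqref{risk} is finite, and $\Psi(\cdot,\theta)$ is
convex and nondecreasing for every $\theta\in\Theta$.
\end{itemize}
Let $\Psi'(y,\theta)$ denote the right derivative of $\Psi(\cdot,\theta)$ at
$y$. The difference quotients of a convex nondecreasing function on $\bbr$ are
nonnegative and nondecreasing. Hence $0\le\Psi'(y,\theta)<\infty$, and we have
the supporting line inequality
\begin{equation}\label{support}
\Psi(z,\theta)\ge\Psi(y,\theta)+\Psi'(y,\theta)(z-y),\qquad y,z\in\bbr.
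\end{equation}

\begin{example}
\label{ex-avr}
{\rm
For $\alpha\in(0,1)$, the choice $\Theta=\bbr$ and
$\Psi(z,\theta)=\theta+\alpha^{-1}[z-\theta]_+$ gives the Average Value-at-Risk
$\avr_\alpha$. Here $\Psi'(y,\theta)$ equals $\alpha^{-1}$ if $y\ge\theta$, and
$0$ otherwise. Other examples can be found in \cite[Section 3]{GSC}.
} $\hfill\square$
\end{example}

\section{Risk-averse Stochastic Optimal Control}
\label{sec-ra}

\subsection{Risk-averse setting}

Fix a policy satisfying \eqref{policy}. It may be the policy defined by the
current SDDP approximations of the value functions, as in \cite{GSC}, or any
other. Denote its costs by $\hat c_1,\ldots,\hat c_{T+1}$. For $t\le T$ the
cost $\hat c_t$ is a function of $\xi_{[t]}$, and $\hat c_{T+1}$ is a function
of $\xi_{[T]}$. The nested risk of the policy from stage $t$ onward is the
function $r_t=r_t(\xi_{[t-1]})$ given by
\begin{equation}\label{nested}
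r_{T+1}:=\hat c_{T+1},\qquad
r_t:=\R_{t|\xi_{[t-1]}}(\hat c_t+r_{t+1}),\quad t=T,\ldots,1.
\end{equation}
The number $r_1$ is the value of the policy. The risk-averse SOC problem is to
minimize this value over all policies.

\subsection{Statistical upper bound on the value of the policy}

Choose any functions $\hat\theta_t=\hat\theta_t(\xi_{[t-1]})$ with values in
$\Theta$. The estimator of \cite{GSC} is
\begin{equation}\label{recur}
\vv_{T+1}:=\hat c_{T+1},\qquad
\vv_t:=\Psi(\hat c_t+\vv_{t+1},\hat\theta_t),\quad t=T,\ldots,1.
\end{equation}

\begin{proposition}[Guigues, Shapiro and Cheng]
\label{pr-main}
Under Assumptions {\rm (A)--(C)}, for $t=1,\ldots,T$ and every history
$\xi_{[t-1]}$,
\begin{equation}\label{bound}
r_t=\R_{t|\xi_{[t-1]}}\big(\hat c_t+\cdots+
\R_{T|\xi_{[T-1]}}(\hat c_T+\hat c_{T+1})\big)\le\bbe_{|\xi_{[t-1]}}[\vv_t].
\end{equation}
For $t=1$ this says that $\bbe[\vv_1]$ is at least the value of the policy, and
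hence at least the optimal value of the risk-averse problem.
\end{proposition}

\noindent{\bf Proof.}
For $s=1,\ldots,T$, define two functions of $\xi_{[s]}$:
\[
e_s:=\Psi(\hat c_s+r_{s+1},\hat\theta_s)-r_s,\qquad
g_s:=\Psi'(\hat c_s+r_{s+1},\hat\theta_s)\ge0.
\]
We have $\bbe_{|\xi_{[s-1]}}[e_s]\ge0$, because $\hat\theta_s$ is a feasible
point in the infimum that defines $r_s$. By \eqref{support} with
$y=\hat c_s+r_{s+1}$ and $z=\hat c_s+\vv_{s+1}$,
\begin{equation}\label{step}
\vv_s-r_s\ge e_s+g_s(\vv_{s+1}-r_{s+1}).
\end{equation}
Multiply by $g_t\cdots g_{s-1}$ and add over $s=t,\ldots,T$. Since
$\vv_{T+1}=r_{T+1}$, the sum telescopes to
\begin{equation}\label{path}
\vv_t-r_t\ge\sum_{s=t}^T g_t\cdots g_{s-1}\,e_s.
\end{equation}
The coefficient of $e_s$ is a nonnegative function of $\xi_{[s-1]}$. So that
term has nonnegative mean given $\xi_{[s-1]}$, and hence given $\xi_{[t-1]}$.
This proves \eqref{bound}. $\hfill\square$

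\begin{remark}
\label{rem-jensen}
{\rm
The only fact about convexity used above is \eqref{support}. Something of this
strength is unavoidable, because the proposition contains Jensen's inequality
for nondecreasing convex functions. Indeed, let $f:\bbr\to\bbr$ be such a
function, not constant, and let $Y$ take finitely many values. The range of $f$
contains a half-line, so $Y=a+f(X)$ for a constant $a$ and a function $X$ of
$Y$. Take $T=2$, $\xi_2=Y$, a one-point set $\Theta$, $\Psi=f$ and
$(\hat c_1,\hat c_2,\hat c_3)=(a,X,0)$. Then \eqref{bound} with $t=1$ reads
$f(\bbe[Y])\le\bbe[f(Y)]$.
} $\hfill\square$
\end{remark}

\begin{remark}
\label{rem-gap}
{\rm
The proof also identifies the bias. Let
$\delta_s:=\bbe_{|\xi_{[s-1]}}[e_s]\ge0$ be the amount by which $\hat\theta_s$
misses the infimum defining $r_s$. Let $b_s\ge0$ be the left side of
\eqref{step} minus its right side, that is, the height of
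$\Psi(\cdot,\hat\theta_s)$ above its supporting line at the point
$\hat c_s+\vv_{s+1}$. With $e_s+b_s$ in place of $e_s$, both \eqref{step} and
\eqref{path} are equalities. Therefore
\begin{equation}\label{gap}
\bbe[\vv_1]-r_1=\sum_{s=1}^T\bbe\big[g_1\cdots g_{s-1}(\delta_s+b_s)\big].
\end{equation}
In particular, $\bbe[\vv_1]=r_1$ if and only if, for every $s$, we have
$\delta_s=b_s=0$ in all scenarios with $g_1\cdots g_{s-1}>0$.
} $\hfill\square$
\end{remark}

\section{A Numerical Example}
\label{sec-ex}

Inequality \eqref{step} also measures how the bias passes from one stage to the
preceding one. Let $T\ge2$ and let the $\xi_t$ be uniformly distributed on
$\{-1,0,1\}$. Suppose that the costs are $c_t=\xi_t$ and $c_{T+1}=0$, whatever
the states and controls, and that the risk measure is $\avr_{1/2}$.

The function $\theta\mapsto\theta+2\,\bbe[\xi_t-\theta]_+$ has the unique
minimizer $0$ and the minimal value $2/3$. Hence $r_t=2(T-t+1)/3$, and the
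infimum defining $r_t$ is attained only at $\theta=r_{t+1}$. Take this value as
$\hat\theta_t$. It is the parameter that the rule recommended in \cite{GSC}
selects when the value functions are known exactly.

The errors $d_t:=\vv_t-r_t$ then satisfy
\[
d_{T+1}=0,\qquad d_t=2[\xi_t+d_{t+1}]_+-\tfrac23 .
\]
Thus $d_T$ equals $-2/3$ with probability $2/3$ and $4/3$ with probability
$1/3$, and
\[
\bbe[d_{T-1}]=\tfrac23\cdot\tfrac29+\tfrac13\cdot\tfrac83-\tfrac23
=\tfrac{10}{27}.
\]
By Example \ref{ex-avr}, $g_t=2$ if $\xi_t\ge0$ and $g_t=0$ otherwise. So $g_t$
has mean $4/3$, and it is independent of $d_{t+1}$, which depends only on
$\xi_{t+1},\ldots,\xi_T$. Since $\bbe[e_t]=0$, inequality \eqref{step} gives
$\bbe[d_t]\ge\frac43\bbe[d_{t+1}]$. Consequently
\[
\bbe[\vv_1]-r_1\ge\frac{10}{27}\Big(\frac43\Big)^{T-2},
\qquad\mbox{while}\qquad r_1=\frac{2T}{3}.
\]

\section{Concluding remarks}

The statistical upper bound is the average of the inequality \eqref{path},
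which holds in every scenario. The quantities $e_s$ and $g_s$ involve the
unknown nested risks, but they serve only in the analysis. The estimator is
computed exactly as in \cite{GSC}.

Formula \eqref{gap} separates the effect of inexact parameters from that of the
nonlinearity of $\Psi$, which is discussed qualitatively in
\cite[Section 6]{GSC}. The experiments reported there show that the bound can
be accurate over many stages. The example of Section \ref{sec-ex} shows that
the SOC formulation alone does not guarantee this: the bias can grow
exponentially with the horizon even when the value functions are exact.

\section{Appendix}

\subsection{General distributions}

Drop Assumption (B), and suppose only that the two sides of \eqref{bound} make
sense. That is, the functions involved are measurable, the expectations
defining the $r_s$ exist and their infima are finite, and
$\bbe_{|\xi_{[t-1]}}[\vv_t]$ exists as an extended real number. Then
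\eqref{bound} holds with probability one, with no integrability condition on
the products of slopes.

Indeed, \eqref{path} was derived scenario by scenario, so it remains valid, and
as before $\int e_s\,dP_s\in[0,+\infty]$. Fix $\xi_{[t-1]}$ and integrate
\eqref{path} with respect to $\xi_T,\xi_{T-1},\ldots,\xi_t$, in this order. In
the integration over $\xi_s$, the coefficient $g_t\cdots g_{s-1}\ge0$ and all
terms with index less than $s$ are finite constants. The term with index $s$
therefore has a nonnegative integral, and we discard it. After the last
integration the right side is $0$. By the Fubini--Tonelli theorem the left side
is $\bbe_{|\xi_{[t-1]}}[\vv_t]-r_t$. $\hfill\square$

\end{document}
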